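# On the Sharp Hölder Continuity of Geodesics in $p$-Uniformly Convex Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** A $p$-uniformly convex metric space with parameter $c$ and more than one point exists only if $p\ge2$ and $0<c\le2^{3-p}$. For $(p,c)=(2,2)$ these are the CAT(0) spaces, in which midpoints are Lipschitz functions of the endpoints. For every other pair in this range, we prove that the best modulus of continuity of midpoints valid in the whole class, for geodesics of length at most one, has exact order $\delta^{1/p}$. For each such pair we give two applications. The first is a compact space in which Halpern's iteration is not asymptotically regular for one nonexpansive mapping, and converges to a fixed point farthest from the anchor for another. The second is a complete bounded space with a nonexpansive mapping whose Browder equation has no solution for any $t\in(0,1)$.

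**MSC:** 47H09; 47H10; 53C22; 53C23

**Keywords:** $p$-uniformly convex metric spaces; Hölder continuity of geodesics; Crofton formula; Halpern's iteration; Browder's approximation

## 1. Introduction

Let $X$ be a uniquely geodesic space, $u\in X$, and $T:X\to X$ a nonexpansive mapping. Two classical ways of approximating a fixed point of $T$ are the implicit scheme of Browder [5],
$$x_t=tu\oplus(1-t)Tx_t,\qquad 0<t<1,\tag{1.1}$$
and the iteration of Halpern [8],
$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)Tx_n,\qquad n\ge1.\tag{1.2}$$
Their convergence was studied further by Wittmann [19] in Hilbert spaces and, for (1.1), by Reich [17] in uniformly smooth Banach spaces. The theory was extended to CAT(0) spaces by Saejung [18], to CAT($\kappa$) spaces of small diameter by Piątek [15], and to a class of smooth hyperbolic spaces by Pinto [16]. In all these settings the *anchor mapping* $x\mapsto tu\oplus(1-t)x$ is a contraction. This is what makes (1.1) solvable and allows consecutive terms of (1.2) to be compared.

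Following Naor and Silberman [13], a geodesic space is called *$p$-uniformly convex with parameter $c>0$* if
$$d(v,(1-t)x\oplus tx')^p\le(1-t)d(v,x)^p+t\,d(v,x')^p-\frac c2t(1-t)d(x,x')^p\tag{1.3}$$
for all $v,x,x'$, all $t\in[0,1]$ and every geodesic from $x$ to $x'$. Izuchukwu, Ogwo and Mewomo [9] studied a Halpern-type proximal point algorithm in these spaces. Their analysis rests on the following result, which they obtained by deriving contractivity from (1.3) alone.

**Theorem 1.1.** [9, Lemma 3.2] *Let $X$ be a complete $p$-uniformly convex metric space with parameter $c\ge2$, let $u\in X$, and let $S:X\to X$ be nonexpansive. For all $t,t'\in(0,1)$ there is exactly one solution of*
$$x=tu\oplus(1-t)\big[t'x\oplus(1-t')Sx\big].\tag{1.4}$$

The hypothesis $c\ge2$ confines this result to CAT(0) spaces (see Remark 2.1). We therefore ask: *how much regularity of the anchor mapping does (1.3) give for the other values of $p$ and $c$, and is it enough to solve (1.4)?*

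The standard examples, namely $L^p$-spaces and small CAT($\kappa$) spaces, suggest that contractivity survives. For $p=2$, Ohta [14] supplemented (1.3) by a Lipschitz estimate for geodesics, called $L$-convexity, as a separate hypothesis. Foertsch [7] and Kell [11] compared several convexity conditions on geodesic spaces. Bërdëllima, Lauster and Luke [2] developed a calculus of mappings for general $(p,c)$ (see also [12]). They show that convex combinations preserve nonexpansiveness at common fixed points, and at all points in the CAT(0) case. A standard argument, recalled in Lemma 2.2, shows that the anchor mapping is $1/p$-Hölder on bounded sets. We know of no earlier example in which it fails to be Lipschitz.

We prove that the exponent $1/p$ is optimal for every possible pair $(p,c)\neq(2,2)$ (Theorem 2.7). For $p=2$, the optimal exponent thus drops from $1$ to $1/2$ as soon as $c<2$. For $p>2$, it equals $1/p$ even when $c$ is the best parameter of the real line. For the same pairs, we construct spaces in which (1.2) fails to be asymptotically regular (Theorem 4.1), and in which (1.1) and (1.4) have no solutions (Theorem 4.2).

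Section 2 contains the upper estimate, a criterion for (1.3), and the statement of the main theorem. The extremal spaces are constructed in Section 3. The examples for (1.1), (1.2) and (1.4) are given in Section 4, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Geometry of $p$-Uniformly Convex Metric Spaces

We write $(1-t)x\oplus tx'$ for the point at distance $t\,d(x,x')$ from $x$ on the geodesic from $x$ to $x'$. We write $F(T)$ for the fixed point set of $T$. Spaces satisfying (1.3) are uniquely geodesic [13].

**Remark 2.1.** If $X$ has two distinct points, then (1.3) forces $p\ge2$ [13]. Taking $t=1/2$ and $v$ the midpoint gives $c\le2^{3-p}$. We call a pair $(p,c)$ with $p\ge2$ and $0<c\le2^{3-p}$ *admissible*. In particular, $c\ge2$ forces $(p,c)=(2,2)$, in which case (1.3) is the CAT(0) inequality (compare [2, Section 2]).

**Lemma 2.2.** *Let $X$ satisfy (1.3), let $d(u,x),d(u,x')\le R$, and let $t\in[0,1]$. Then*
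$$d\big(tu\oplus(1-t)x,\ tu\oplus(1-t)x'\big)^p\le\frac{8p}{c}\big((1-t)R\big)^{p-1}d(x,x').$$

*Proof.* We may assume that $R=d(u,x)$ and $\rho:=(1-t)R>0$. Let $e$ be the distance between the two points on the left, and let $w$ be their midpoint. Both points lie within $\rho$ of $u$ and within $tR+d(x,x')$ of $x$. By (1.3),
$$d(u,w)\le\Big(\rho^p-\frac c8e^p\Big)^{1/p}\le\rho-\frac{c\,e^p}{8p\rho^{p-1}},\qquad d(x,w)\le tR+d(x,x').$$
Since $d(u,w)+d(w,x)\ge R$, the claim follows. ∎

Let $\mathbb T=\mathbb R/\mathbb Z$, with Lebesgue measure.

**Lemma 2.3.** *Let $X,X_1,X_2,\dots$ satisfy (1.3) and have diameter at most $2$, with $X$ compact. Then $L^p(\mathbb T;X)$, and $\prod_jX_j$ with the metric $(\sum_j2^{-jp}d_j^p)^{1/p}$, satisfy (1.3) with the same $p$ and $c$. In both spaces $\oplus$ acts pointwise.*

*Proof.* Pointwise combinations are measurable by Lemma 2.2. They define geodesics, along which (1.3) holds by integration or summation. Suppose that a point $w$ had the same distances to $x$ and $x'$ as the pointwise combination $x_t$, with $w\ne x_t$. The pointwise midpoint of $w$ and $x_t$ would be strictly closer to both $x$ and $x'$, contradicting the triangle inequality. So there are no other geodesics. ∎

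### 2.2. A Criterion for $p$-Uniform Convexity

Let $K_t$ be the triangular probability density on $[0,L]$ with its peak, of height $2/L$, at $tL$. If $g$ has an absolutely continuous derivative, integration by parts gives
$$(1-t)g(0)+tg(L)-g(tL)=\tfrac12t(1-t)L^2\int_0^Lg''K_t\,ds.\tag{2.1}$$

The next lemma uses the classical embedding of the Euclidean plane in $L^p$. We need its equality case.

**Lemma 2.4.** *Let $p>2$, $L=1$ and $e_1=(1,0)$. The continuous function*
$$\Psi(w,t)=\frac12\int_0^1\frac{\partial^2}{\partial s^2}|se_1-w|^p\,K_t(s)\,ds,\qquad w\in\mathbb R^2,\ t\in[0,1],$$
*satisfies $\Psi\ge2^{2-p}$, with equality only at $(w,t)=(e_1/2,1/2)$.*

*Proof.* Write $|\cdot|^p=C_p\int_{S^1}|\langle\cdot,e\rangle|^p\,de$. Then $\Psi$ is the average of
$$\frac{p(p-1)}2\int_0^1|s-s_e|^{p-2}K_t(s)\,ds,\qquad s_e=\frac{\langle w,e\rangle}{\langle e_1,e\rangle},$$
with respect to the probability measure $C_p|\langle e_1,e\rangle|^pde$.

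For $0<l<1$, the set $\{K_t>2(1-l)\}$ is an interval of length $l$ centred at $t+l(\frac12-t)$. The integral of $|s-s_e|^{p-2}$ over it is at least $2(l/2)^{p-1}/(p-1)$, with equality only if the centre is $s_e$. Integrating against $2\,dl$ gives $\Psi\ge2^{2-p}$. Equality requires $t=1/2$ and $s_e=1/2$ for almost every $e$, that is, $w=e_1/2$. ∎

**Definition 2.5.** Fix $p\ge2$ and $0<\varepsilon\le1/2$. Given $v$ and $x\ne x'$ in a uniquely geodesic space, put
$$x_t=(1-t)x\oplus tx',\quad d_t=d(v,x_t),\quad L=d(x,x'),\quad R=\max\{d_0,d_1\}.$$
The space has *property $(C_\varepsilon)$* if, for all such points and all $t\in[0,1]$,
$$d_t^2\le(1-t)d_0^2+td_1^2-(1-\varepsilon)t(1-t)L^2\min\Big\{1,\Big(\frac L{\varepsilon R}\Big)^{p-2}\Big\}.\tag{2.2}$$

**Lemma 2.6.** *For every admissible $(p,c)\ne(2,2)$ there is $\varepsilon\in(0,1/2]$ such that $(C_\varepsilon)$ implies (1.3).*

*Proof.* For $p=2$, take $\varepsilon\le1-c/2$. Let $p>2$. We may assume that $c=2^{3-p}$, $L=1$ and $0<t<1$.

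First let $R\ge2$. Write the right side of (2.2) as $M-k$, where $M=(1-t)d_0^2+td_1^2\ge R^2/4$. Then
$$d_t^p\le M^{p/2}-kM^{p/2-1}\le(1-t)d_0^p+td_1^p-(1-\varepsilon)t(1-t).$$
This gives (1.3) once $1-\varepsilon\ge2^{2-p}$.

If the lemma were false, there would therefore be configurations with $R\le2$ violating (1.3), along a sequence $\varepsilon\to0$. Choose $w\in\mathbb R^2$ with $|w|=d_0$ and $|w-e_1|=d_1$. By (2.2), $d_t^2\le|w-te_1|^2+\varepsilon t(1-t)$, so
$$d_t^p\le|w-te_1|^p+O(\varepsilon)t(1-t).$$
The violation of (1.3), together with (2.1), gives $\Psi(w,t)\le2^{2-p}+O(\varepsilon)$. By Lemma 2.4 and compactness, $d_0,d_1,t\to1/2$ and $d_t\to0$.

Put $\xi=d_0+d_1-1\ge0$, $s=d_0/(1+\xi)$ and $e=d(v,x_s)$. Then $e\le d_t+|t-s|\to0$. Both $v$ and $x_s$ lie within $d_0\le1$ of $x$ and within $d_1\le1$ of $x'$. By (2.2), their midpoint lies within $d_0-k'/2$ of $x$ and within $d_1-k'/2$ of $x'$, where
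$$k'=\frac{e^p}{8\max\{e,\varepsilon\}^{p-2}}.$$
The triangle inequality gives $k'\le\xi$. Hence
$$d_t^p\le2^p(e^p+|t-s|^p)\le o(1)\big(\xi+|t-s|^2\big).\tag{2.3}$$

Let $\Gamma(s,t)=s^p/t+(1-s)^p/(1-t)$. Near $(1/2,1/2)$,
$$\Gamma\Big(\frac{1+a}2,\frac{1+b}2\Big)=2^{2-p}\Big(1+\frac{p(p-1)}2a^2-pab+b^2\Big)+o(a^2+b^2).$$
The quadratic form is positive definite because $p>2$. So, for some $c_p>0$,
$$\frac{d_0^p}t+\frac{d_1^p}{1-t}=(1+\xi)^p\Gamma(s,t)\ge2^{2-p}+c_p\big(\xi+|t-s|^2\big).$$
Multiplying by $t(1-t)$ and using (2.3), we obtain (1.3) for small $\varepsilon$, a contradiction. ∎

### 2.3. The Modulus of Continuity of Midpoints

For admissible $(p,c)$ and $0<\delta\le1$, define
$$\omega_{p,c}(\delta)=\sup d\big(\tfrac12u\oplus\tfrac12x,\ \tfrac12u\oplus\tfrac12x'\big).$$
The supremum is over all spaces satisfying (1.3) and all points with $d(u,x),d(u,x')\le1$ and $d(x,x')\le\delta$. Convexity of the metric in CAT(0) spaces [3] gives $\omega_{2,2}(\delta)=\delta/2$. Our main theorem covers all remaining cases.

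**Theorem 2.7.** *Let $(p,c)\ne(2,2)$ be admissible. There is $k_{p,c}>0$ such that*
$$k_{p,c}\,\delta^{1/p}\le\omega_{p,c}(\delta)\le\Big(\frac{2^{4-p}p}{c}\Big)^{1/p}\delta^{1/p},\qquad0<\delta\le1.$$
*The lower bound already holds among spaces homeomorphic to a closed disc. Moreover, there are a compact $p$-uniformly convex space with parameter $c$ and a point $u$ in it such that $x\mapsto\frac12u\oplus\frac12x$ is not Hölder continuous with any exponent greater than $1/p$.*

## 3. Main Results

We define a metric by integrating the increments of functions whose level curves are the intended geodesics. This method goes back to Busemann [6]; see also Alexander [1]. The model is the Crofton formula
$$\sqrt{r^2+z^2}=\int_{\mathbb R}|z-\theta r|\,\nu_0(\theta)\,d\theta,\qquad\nu_0(\theta)=\tfrac12(1+\theta^2)^{-3/2}.$$
In a thin horn, whose width grows from order $\eta^p$ to order $\eta$, we bend the nearly horizontal lines so that they fan out with the horn. The main work is to show that uniform convexity survives.

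Fix $p\ge2$. We choose first a large number $A$ and then a small number $\eta>0$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $p$. The symbol $o(1)$ denotes a quantity that tends to $0$ as $\eta\to0$ with $p$ and $A$ fixed, uniformly in all points and geodesics.

Put
$$\tau=\eta^{1/p},\qquad\lambda(\theta)=\sqrt{\eta^2+\theta^2},\qquad b(\theta)=\frac{\eta^{p+1}}{\lambda(\theta)^p},\qquad\beta(\theta)=\big(b(\theta)-b(\tau)\big)_+.$$
Let $h(r)=\frac\eta pe^{-1/r}$, and define $\sigma$ by $h(\sigma)=A^2\eta^p$. Then $\sigma=o(1)$ and $\Theta:=\sigma^{-2}=O(\log^2\eta)$. Set $a_\theta(r)=h(r)+\beta(\theta)$. Since $b(\tau)\le\eta^p\le h(\sigma)$, on $[\sigma,1]$ we have
$$0<h'\le\min\{\eta/p,\Theta h\},\qquad|h''|\le\Theta^2h,\qquad\max\{h,b(\theta)\}\le a_\theta\le2\eta.\tag{3.1}$$

For a point $x=(r,y)$, write $z=h(r)y$, $\bar x=(r,z)$ and
$$\phi_\theta(x)=a_\theta(r)y-\theta r=z+\beta(\theta)y-\theta r.$$
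Our space is
$$X=\{(r,y):\sigma\le r\le1,\ |\phi_0(r,y)|\le\eta\},\qquad d(x,x')=\int_{\mathbb R}|\phi_\theta(x)-\phi_\theta(x')|\,\nu(\theta)\,d\theta,$$
where
$$\nu(\theta)=\begin{cases}A\lambda(\theta)^{p-2},&|\theta|\le\tau,\\ \nu_0(\theta),&|\theta|>\tau.\end{cases}$$
Since $a_0\ge b(0)=\eta$, we have $|y|\le1$ on $X$. We denote the norm of $L^1(\nu\,d\theta)$ by $\|\cdot\|$. Note that
$$m:=\int\nu\,d\theta=1+o(1),\qquad\kappa:=\int\beta\nu\,d\theta\le A\eta^{p+1}\int\frac{d\theta}{\lambda^2}=\pi A\eta^p\le\frac{\pi h}A.\tag{3.2}$$

Let $\Delta$ denote the increment between two points of $X$. From $h(\sigma)|\Delta y|\le|\Delta z|+\eta|\Delta r|$ and (3.2), we obtain
$$\int\big|(\Delta\phi_\theta)\nu-(\Delta z-\theta\Delta r)\nu_0\big|\,d\theta\le\kappa|\Delta y|+o(1)|\Delta\bar x|\lesssim\frac{|\Delta\bar x|}A.\tag{3.3}$$
The same estimate holds for derivatives along curves. By the Crofton formula,
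$$d(x,x')=\big(1+O(1/A)\big)\,|\bar x-\bar x'|.\tag{3.4}$$
Thus $d$ is a metric, $X$ is homeomorphic to a closed disc, and $\operatorname{diam}X\le2$.

A *line with parameter $q\in\mathbb R$* is a level set of $\phi_q$ in $X$. A *line with parameter $\infty$* is a level set of $r$.

**Lemma 3.1.** *Two distinct points $v,x\in X$ lie on exactly one line, and the arc of this line between them is the unique geodesic joining them. Suppose that $\Delta r=r(x)-r(v)>0$, let $\mu$ be the parameter of the line, and put $G(\theta)=\phi_\theta(x)-\phi_\theta(v)$. Then $G(\theta)$ has the sign of $\mu-\theta$. If $|\mu|\ne\tau$, then*
$$\tfrac12\Delta r\le-G'(\mu)\le(p+2)\Delta r.\tag{3.5}$$

*Proof.* The level curves of $\phi_\theta$ are graphs over $[\sigma,1]$ with slope
$$\frac{dy}{dr}=V_\theta(r,y):=\frac{\theta-h'y}{a_\theta}.$$
For $|y|\le1$ and $|\theta|\ne\tau$, we have $0\le-\theta\beta'\le pb$ and $|\beta'h'y|\le\frac{pb}{2\eta}\cdot\frac\eta p=\frac b2$. By (3.1),
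$$a_\theta\,\partial_\theta V_\theta=1-\beta'(\theta)V_\theta\in[\tfrac12,p+2].\tag{3.6}$$
So $V_\theta$ is strictly increasing in $\theta$. Along a level curve of $\phi_q$, the derivative
$$\frac{d\phi_\theta}{dr}=a_\theta(V_q-V_\theta)\tag{3.7}$$
therefore has the sign of $q-\theta$ at every point of $X$. In particular, for $q\neq0$, the derivative of $\phi_0$ has a fixed strict sign wherever $|\phi_0|\le\eta$. Hence the curve meets $X$ in a connected set. This is also clear for $q=0$ and $q=\infty$.

If $\Delta r>0$, then $G$ is continuous and tends to $\mp\infty$ as $\theta\to\pm\infty$, so it has a zero $\mu$. Integrating (3.7) along the corresponding line gives the sign of $G$, and hence the uniqueness of $\mu$. Also,
$$-G'(\mu)=\Delta r-\beta'(\mu)\Delta y=\int(1-\beta'(\mu)V_\mu)\,dr,$$
so (3.6) gives (3.5). If $\Delta r=0$, then $G=a_\theta\Delta y$ has no zero, and only the line with parameter $\infty$ contains both points.

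Every $\phi_\theta$ is monotone along every line, so $d$ is additive along lines. Conversely, suppose that $d(v,w)+d(w,x)=d(v,x)$. By continuity in $\theta$, each $\phi_\theta(w)$ lies between $\phi_\theta(v)$ and $\phi_\theta(x)$. Taking $\theta=\mu$, or letting $\theta\to\infty$ when $\Delta r=0$, shows that $w$ is on the line. Additivity places it between $v$ and $x$. ∎

Along a line with finite parameter $q$, the formula for $V_q$ gives
$$h\,|dy/dr|\le|q|+\eta,\qquad|dz/dr|\le|q|+2\eta.\tag{3.8}$$

In the next three lemmas, $\gamma:[0,L]\to X$ is a unit speed geodesic on a line with parameter $q$, and a dot denotes differentiation in arc length $s$. By (3.3), $\dot r^2+\dot z^2=1+O(1/A)$ and $\kappa|\dot y|\lesssim1/A$.

**Lemma 3.2.** *The curve $\gamma$ is smooth, and $E:=\|\ddot\phi\|$ satisfies*
$$E=o(1)\quad\text{if }|q|\le5\tau,\qquad E\lesssim\kappa\Theta|\dot r\dot y|+\kappa\Theta^2\dot r^2\quad\text{if }|q|>5\tau.$$
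*In particular, $E\lesssim\Theta^2$.*

*Proof.* If $q=\infty$, then $\phi$ is affine along $\gamma$ and $E=0$. Otherwise, let primes denote $d/dr$ along the line. Since $\phi_q$ is constant,
$$a_qy''=-2h'y'-h''y,\qquad\phi_\theta''=(\beta(\theta)-\beta(q))y''.$$
The speed $J=\|\phi'\|=\int\operatorname{sgn}(q-\theta)\phi_\theta'\,\nu\,d\theta$ is smooth and positive, and $|J'|\le\|\phi''\|$. Since $\ddot\phi=\dot r^2(\phi''-J'\phi'/J)$, we get
$$E\le2\dot r^2\|\phi''\|\le2\dot r^2\,\frac{\kappa+m\beta(q)}{a_q}\,\big(2\Theta h|y'|+\Theta^2h\big).$$
If $|q|>5\tau$, then $\beta(q)=0$ and $a_q=h$, which gives the second estimate. If $|q|\le5\tau$, then $\kappa+m\beta(q)\le2a_q$ and (3.8) give $E\lesssim\Theta\tau+\Theta^2\eta=o(1)$. ∎

Now let $v$ be a point not on the line of $\gamma$. Put $D(s)=d(v,\gamma(s))$, and let $\Delta$ denote increments from $v$ to $\gamma(s)$. Let $\mu=\mu(s)$ be the parameter of the line through these two points. Distinct lines meet at most once, so $\mu$ is injective. Hence $\mu(s)\in\{\tau,-\tau,\infty\}$ for at most three values of $s$, which we call exceptional.

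**Lemma 3.3.** *The function $D$ is $C^1$, and it is $C^2$ away from the exceptional values. There, $\Lambda:=\dot D^2+D\ddot D$ satisfies:*

*(i) $\Lambda\ge1-O(1/A)$ if $|\mu|>\tau$;*

*(ii) $\Lambda\ge\dot r^2-O(1/A)$ if $|\mu|<\tau$;*

*(iii) $\Lambda\gtrsim A\dot z^2(|\Delta z|/D)^{p-2}$ if $|\mu|<\tau$ and $|q|>5\tau$.*

*Proof.* For each $s$, the function $G(\theta,s)=\phi_\theta(\gamma(s))-\phi_\theta(v)$ vanishes for at most one $\theta$. By dominated convergence, $D$ is $C^1$. At a non-exceptional $s$, Lemma 3.1 gives
$$\dot D=\pm\int\operatorname{sgn}(\mu-\theta)\,\dot\phi_\theta\,\nu\,d\theta,\qquad\pm=\operatorname{sgn}\Delta r.\tag{3.9}$$
Write $\dot\phi_\mu$ for $\dot\phi_\theta$ evaluated at $\theta=\mu$. By (3.5) and the implicit function theorem, $\mu$ is smooth near $s$, with $\dot\mu=-\dot\phi_\mu/\partial_\theta G(\mu,s)$. Differentiating (3.9), we see that $D$ is $C^2$ near $s$ and
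$$\ddot D\ge\frac{2\nu(\mu)\dot\phi_\mu^2}{|\partial_\theta G(\mu,s)|}-E.\tag{3.10}$$
By (3.3), we may replace $\dot\phi_\theta\nu$ in (3.9) by $(\dot z-\theta\dot r)\nu_0$ at a cost of $O(1/A)$. This gives
$$\dot D=\pm\frac{\dot r+\mu\dot z}{\sqrt{1+\mu^2}}+O(1/A).\tag{3.11}$$

**Case 1: $|\mu|>\tau$.** Here $\Delta z=\mu\Delta r$ and $|\Delta z|\le2\eta$. Hence $D\lesssim\eta/\tau$ and $DE=o(1)$. Since $\beta$ vanishes near $\mu$, the first term on the right of (3.10) equals
$$\frac{(\dot z-\mu\dot r)^2}{(1+\mu^2)\,|\Delta\bar x|}.$$
By (3.4) and (3.11), $\Lambda\ge\dot r^2+\dot z^2-O(1/A)$. This proves (i).

**Case 2: $|\mu|<\tau$ and $|q|\le5\tau$.** Here $\Lambda\ge\dot D^2-o(1)$ by Lemma 3.2, and (3.11) gives (ii).

**Case 3: $|\mu|<\tau$ and $|q|>5\tau$.** Now $h|\dot y|\ge4\tau|\dot r|$. Since $\dot\phi_\mu=a_\mu\dot y+(h'y-\mu)\dot r$ and $\dot z=h\dot y+h'y\dot r$, we have
$$|\dot\phi_\mu|\ge\tfrac12a_\mu|\dot y|,\qquad|\dot z|\le2a_\mu|\dot y|.\tag{3.12}$$
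Write $\lambda=\lambda(\mu)$ and $Q=A\lambda^{p-2}a_\mu^2\dot y^2$. From (3.5), (3.10), (3.12) and $D\ge|\Delta r|/2$,
$$\Lambda\ge\dot D^2+\frac Q{4(p+2)}-DE.\tag{3.13}$$
We show that the last term is negligible compared with the first two.

By (3.8),
$$|\Delta z|\le3\lambda|\Delta r|\le6\lambda D.\tag{3.14}$$
Moreover, $|\mu\Delta r|=|\Delta(a_\mu y)|\le4\eta$ and $|\Delta r|\le1$. Thus $D\lesssim|\Delta r|\lesssim\eta/\lambda$. Interpolating the two lower bounds for $a_\mu$ in (3.1) gives
$$a_\mu^2\ge b(\mu)^{1-1/p}(\eta^p)^{1+1/p}=\frac{\eta^{2p+1}}{\tau\lambda^{p-1}}.$$
Together with (3.2), these estimates yield
$$D\kappa^2\dot y^2\lesssim\frac{A^2\eta^{2p+1}}\lambda\,\dot y^2\le A\tau Q.\tag{3.15}$$

Since $\beta$ and $\nu$ are even, (3.9) can be written as
$$\pm\dot D=\dot r\int_{|\theta|>|\mu|}|\theta|\,\nu\,d\theta+\operatorname{sgn}\mu\int_{|\theta|<|\mu|}(\dot z+\beta\dot y)\,\nu\,d\theta.$$
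The first integral is $1+o(1)$, so
$$|\dot r|\lesssim|\dot D|+A\lambda^{p-1}|\dot z|+\kappa|\dot y|.$$
By (3.12), $(A\lambda^{p-1}\dot z)^2\le4A\lambda^pQ\lesssim A\tau Q$. Using also (3.15), $D\le2$ and $A\tau\le1$, we obtain $D\dot r^2\lesssim\dot D^2+Q$. Lemma 3.2 and (3.15) now give
$$DE\lesssim\Theta\sqrt{D\kappa^2\dot y^2}\sqrt{D\dot r^2}+\kappa\Theta^2D\dot r^2\lesssim\big(\Theta\sqrt{A\tau}+\kappa\Theta^2\big)(\dot D^2+Q).$$
The factor $\Theta\sqrt{A\tau}+\kappa\Theta^2$ is $o(1)$. Hence (3.13) becomes
$$\Lambda\ge(1-o(1))\dot D^2+\frac Q{8(p+2)}.$$
Now (ii) follows from (3.11), and (iii) follows from (3.12) and (3.14). ∎

**Lemma 3.4.** *Let $0<\varepsilon\le1/2$. If $A$ is sufficiently large and $\eta$ is then sufficiently small, $X$ has property $(C_\varepsilon)$.*

*Proof.* If $v$ lies on the line of $\gamma$, then $d(v,\gamma(s))^2=(s-s_0)^2$ for some $s_0\in\mathbb R$, and (2.2) is clear. Otherwise, put $\rho=\varepsilon/5$. We claim that there is $s_0\in[0,L]$ such that, apart from finitely many $s$,
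$$\Lambda(s)\ge(1-\rho)\min\Big\{1,\Big(\frac{|s-s_0|}{\rho\varepsilon D(s)}\Big)^{p-2}\Big\}.\tag{3.16}$$
We may assume that $5\tau<\rho$.

If $|q|\le\rho$, then (3.8) gives $|\dot z|\le2\rho|\dot r|$. By Lemma 3.3(i) and (ii),
$$\Lambda\ge1-4\rho^2-O(1/A)\ge1-\rho$$
for large $A$.

If $|q|>\rho$, then $\bar\gamma$ is a straight segment of slope $q$, and $|\dot z|\ge\rho/2$. Let $s_0$ minimize $|\Delta z|$ on $[0,L]$. Then $|\Delta z|\ge\rho|s-s_0|/2$. Where $|\mu|<\tau$, Lemma 3.3(iii) gives
$$\Lambda\gtrsim A\rho^p(|s-s_0|/D)^{p-2}.$$
Together with Lemma 3.3(i), this proves (3.16) for large $A$.

It follows that $D^2$ is convex with an absolutely continuous derivative. In particular, $D\le R=\max\{D(0),D(L)\}$. The set $\{|s-s_0|\ge\rho L\}$ has $K_t$-mass at least $1-4\rho$, so
$$\int_0^L\Lambda K_t\,ds\ge(1-5\rho)\min\Big\{1,\Big(\frac L{\varepsilon R}\Big)^{p-2}\Big\}.$$
Applying (2.1) to $g=D^2$ gives (2.2). ∎

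It remains to see how geodesics spread. Put
$$u=(1,0),\qquad I=X\cap\{r=\sigma\},\qquad\psi(x)=\int\phi_\theta(x)\,\nu\,d\theta=(mh(r)+\kappa)y.$$
The function $\psi$ is $1$-Lipschitz on $X$. It maps the segment $I$ isometrically onto an interval $[-\ell,\ell]$, where $\ell\asymp h(\sigma)=A^2\eta^p$. Let $\iota:[-\ell,\ell]\to I$ be the inverse isometry.

**Lemma 3.5.** *Let $N\ge1$ and $\alpha_*\in(0,1)$. Suppose that $A$ is large and that $\eta$ is sufficiently small, depending also on $N$ and $\alpha_*$. Then, for $x\in I$ and $\alpha\in[0,1]$,*
$$\psi(\alpha u\oplus(1-\alpha)x)=k(\alpha,x)\,\psi(x),$$
*where $k(\frac12,x)\gtrsim\eta/\ell$, and $k(\alpha,x)\ge1+N\alpha$ whenever $\alpha\le\alpha_*$.*

*Proof.* Let $q$ be the parameter of the line through $u$ and $x$. Its equation is $a_q(r)y=-q(1-r)$. Evaluating at $x$ gives $|q|\le3\eta$, so $a_q\asymp\eta$ by (3.1). Along this line,
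$$\psi=\frac{H(r)}{H(\sigma)}\psi(x),\qquad H(r)=\frac{(mh(r)+\kappa)(1-r)}{a_q(r)}.$$
Put $k(\alpha,x)=H(r)/H(\sigma)$, where $r$ is the first coordinate of $\alpha u\oplus(1-\alpha)x$. By (3.2), (3.4) and (3.8),
$$r-\sigma\ge\frac\alpha2,\qquad1-r\ge\frac{1-\alpha}2,\qquad k(\alpha,x)\gtrsim(1-r)e^{-1/r}\,\frac\eta\ell.\tag{3.17}$$
This proves the assertion for $\alpha=1/2$.

Next,
$$(\log H)'=\frac1{r^2}\Big(\frac{mh}{mh+\kappa}-\frac h{a_q}\Big)-\frac1{1-r}.$$
The first fraction in parentheses is at least $2/3$, and the second is $O(e^{-1/r})$. So there is $r_0=r_0(p,N)>0$ such that $(\log H)'\ge2N$ on $[\sigma,r_0]$.

If $r\le r_0$, then $k(\alpha,x)\ge e^{N\alpha}\ge1+N\alpha$. If $r\ge r_0$ and $\alpha\le\alpha_*$, then (3.17) gives $k(\alpha,x)\ge1+N$ for small $\eta$, because $\eta/\ell\to\infty$. ∎

*Proof of Theorem 2.7.* The upper bound is Lemma 2.2.

By Lemmas 2.6 and 3.4, we can fix $A=A(p,c)$ so that $X$ satisfies (1.3) for all small $\eta$. Let $x_\pm=\iota(\pm\ell)$. Since $\psi$ is $1$-Lipschitz, Lemma 3.5 gives
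$$d(x_+,x_-)=2\ell\asymp A^2\eta^p,\qquad d\big(\tfrac12u\oplus\tfrac12x_+,\ \tfrac12u\oplus\tfrac12x_-\big)\gtrsim\eta.\tag{3.18}$$
Halve the metric, so that the diameter is at most $1$, and take $\eta$ to be a small fixed multiple of $\delta^{1/p}$. This proves the lower bound for small $\delta$. It extends to $(0,1]$, with a smaller constant, by monotonicity of $\omega_{p,c}$.

Finally, take such spaces $X_j$ with $\eta_j\le e^{-j^2}$ and form their product as in Lemma 2.3. It is compact. Take $u=(u_j)$ and vary only the $j$th coordinate. By (3.18), we obtain pairs at distance $O(2^{-j}A^2\eta_j^p)$ whose midpoints with $u$ are at distance $\gtrsim2^{-j}\eta_j$. This excludes every Hölder exponent greater than $1/p$. ∎

**Remark 3.6.** Ohta's $L$-convexity [14] implies that $x\mapsto\frac12u\oplus\frac12x$ is Lipschitz. Hence, for every $c\in(0,2)$, there is a compact $2$-uniformly convex space with parameter $c$ that is not $L$-convex for any choice of constants.

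## 4. Examples for the Halpern and Browder Schemes

Let $\Pi:\mathbb R\to[-\ell,\ell]$ be the nearest point mapping.

**Theorem 4.1.** *Let $(p,c)\ne(2,2)$ be admissible and let $\alpha_*\in(0,1)$. There are a compact $p$-uniformly convex space $X$ with parameter $c$, a point $u\in X$, and nonexpansive mappings $T_\pm:X\to X$ such that the following hold for every $x_1$ in an open dense subset of $X$ and every sequence $\{\alpha_n\}\subset[0,\alpha_*]$.*

*(i) $T_-$ has exactly one fixed point, but the sequence (1.2) for $T_-$ satisfies $\inf_nd(x_n,T_-x_n)>0$.*

*(ii) $F(T_+)$ is a nondegenerate geodesic segment, and its midpoint is its nearest point to $u$. If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, the sequence (1.2) for $T_+$ converges to an endpoint, which is a point of $F(T_+)$ farthest from $u$.*

*Proof.* Take $X$ from Section 3, satisfying (1.3) and Lemma 3.5 with $N=1$. Define
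$$T_\pm x=\iota\big(\pm\Pi\psi(x)\big).$$
These mappings are nonexpansive, with $F(T_-)=\{\iota(0)\}$ and $F(T_+)=I$.

Let $x_1$ belong to the open dense set $\{\psi\ne0\}$, and put $s_n=\Pi\psi(x_n)$. By Lemma 3.5,
$$s_{n+1}=\pm\Pi(k_ns_n),\qquad k_n\ge1+\alpha_n.$$
So $|s_n|$ is nondecreasing. For $T_-$, it follows that
$$d(x_n,T_-x_n)\ge|\psi(x_n)+s_n|\ge2|s_1|>0.$$

For $T_+$, the sign of $s_n$ is constant. Since $\prod(1+\alpha_n)=\infty$, eventually $|s_n|=\ell$. Thus $T_+x_n$ is eventually a fixed endpoint of $I$, and $x_n$ converges to it because $\alpha_n\to0$.

The reflection $y\mapsto-y$ is an isometry fixing $u$, so the strictly convex function $s\mapsto d(u,\iota(s))^p$ is even. It is therefore least at $0$ and greatest at $\pm\ell$. ∎

The next example adapts the idea behind Kakutani's fixed point free mapping of the Hilbert ball [10], which combines a shift with a term that pushes small vectors away from zero.

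**Theorem 4.2.** *Let $(p,c)\ne(2,2)$ be admissible. There are a complete bounded $p$-uniformly convex space $Y$ with parameter $c$, a point $u\in Y$, and a nonexpansive mapping $S:Y\to Y$ with $F(S)\ne\emptyset$, such that (1.4) has no solution for any $t\in(0,1)$ and $t'\in[0,1)$. In particular, (1.1) with $T=S$ has no solution for any $t\in(0,1)$.*

*Proof.* For $j\ge2$, take $X_j$ from Section 3, satisfying (1.3) and Lemma 3.5 with $N=4j$ and $\alpha_*=1-1/j$. We omit the index $j$ from $\psi,\iota,\ell,\Pi$. Let $\chi=1$ on $[0,\frac12)$ and $\chi=-1$ on $[\frac12,1)$. For $g\in L^p(\mathbb T)$, define
$$(U_jg)(\xi)=\Pi\Big(-\tfrac12g(2\xi)+\tfrac12(\ell-\|g\|_p)_+\,\chi(\xi)\Big).$$
The doubling map preserves measure, so $U_j$ is nonexpansive. Hence
$$S_jx=\iota\circ U_j(\psi\circ x)$$
is nonexpansive on $Y_j=L^p(\mathbb T;X_j)$.

Let $Y=\prod_jY_j$ as in Lemma 2.3, and let $S=(S_j)$. Let the $j$th coordinate of $u$ be the constant function $u_j$. Then $Y$ is complete, bounded and satisfies (1.3), and $S$ is nonexpansive.

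A nonexpansive self-mapping of a nonempty closed bounded convex subset of a uniformly convex Banach space has a fixed point [4]. So $U_j$ has a fixed point $g_j$ in $\{g:|g|\le\ell\}$, and $(\iota\circ g_j)_j\in F(S)$.

Suppose that $x$ solves (1.4), and put $w=t'x\oplus(1-t')Sx$. In each coordinate and at almost every $\xi$, either the four points $u,x,w,Sx$ coincide, or $x\ne w$. In the second case, Lemma 3.1 places them in this order on the line through $x$ and $w$. Comparing distances, in both cases we obtain
$$x=\alpha u\oplus(1-\alpha)Sx,\qquad\alpha=\frac t{t+(1-t)(1-t')}\in(0,1).$$

Choose $j$ with $1/j\le\alpha\le1-1/j$. Let $x^{(j)}$ be the $j$th coordinate of $x$, and put
$$g=\psi\circ x^{(j)},\qquad f=U_jg=\psi\circ S_jx^{(j)}.$$
By Lemma 3.5, $g=kf$ with $k\ge4$ almost everywhere. Also,
$$f(\xi)=\Pi\big(-\tfrac12g(2\xi)+\zeta\chi(\xi)\big),\qquad\zeta=\tfrac12(\ell-\|g\|_p)_+\le\ell/2.\tag{4.1}$$

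Let $B=\{|f|=\ell\}$. If $2\xi\in B$, then $|g(2\xi)|\ge4\ell$, and (4.1) gives $f(\xi)=-f(2\xi)$. So $B$ contains its preimage under doubling, up to a null set. Doubling is measure preserving and ergodic, so $B$ has measure $0$ or $1$.

If $B$ has measure $1$, then $f(\xi)=-f(2\xi)=f(4\xi)$ almost everywhere. Ergodicity of $\xi\mapsto4\xi$ makes $f$ constant, and hence zero. This contradicts $|f|=\ell$.

If $B$ has measure $0$, then $\Pi$ can be omitted from (4.1). The functions $g(2\,\cdot)$ and $\chi$ are orthogonal in $L^2(\mathbb T)$, so
$$\|f\|_2^2=\tfrac14\|g\|_2^2+\zeta^2\ge4\|f\|_2^2+\zeta^2.$$
Hence $f=0$ and $\zeta=0$. But $f=0$ gives $g=0$ and $\zeta=\ell/2$, a contradiction. ∎

## 5. Conclusion

We have determined, up to constants, the modulus of continuity of midpoints implied by (1.3) for every admissible pair $(p,c)$. It is linear for $(p,c)=(2,2)$ and has order $\delta^{1/p}$ otherwise. Likewise, by Theorems 1.1 and 4.2, equation (1.4) is solvable for all nonexpansive mappings of all complete spaces in the class if and only if $(p,c)=(2,2)$. The hypothesis $c\ge2$ in Theorem 1.1 therefore cannot be relaxed. Outside CAT(0) spaces, a general convergence theory for (1.1) and (1.2) needs an assumption beyond (1.3), such as Busemann convexity or an upper curvature bound.
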